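# Tight Bounds on Generalist Producers in Engagement-Driven Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Producers on online platforms shape their content to win engagement from the users that a recommender system sends them. Acharya, Vangala, Wang and Ziani state that, at equilibrium, each producer targets a single embedded feature. For the softmax serving rule at temperature $\tau$, their proof applies once there are about $e^{1/\tau}$ producers. We study the game for every temperature and every number of producers, and call a producer who mixes features a *generalist*. We show that every Nash equilibrium in dimension $d$, pure or mixed, has $O(d^2\log(2+1/\tau))$ generalists in expectation, however many users and producers there are. This order is tight at low temperatures. We also i) find, for $d\ge3$, the exact number of producers needed to rule out generalists, which is asymptotic to $\tau^2e^{1/\tau-1}$, ii) show that the original statement is false below that number, and iii) show that no two generalists in a pure equilibrium use the same set of features.

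## 1 Introduction

A recommender system affects both which content is seen and which content is made. Producers who are rewarded for engagement adapt their output to the platform's serving rule and to one another. The resulting game has a continuous, high-dimensional action space, so it is useful to know which actions can occur at equilibrium.

Acharya et al. (2025, Theorem 3.4) give a simple answer. If user embeddings are strictly positive and span the embedding space, then equilibrium strategies are supported on the standard basis. They state this for the linear-proportional rule and for the softmax rule.

Their softmax proof uses a convexity property, which they verify only when a producer's softmax weight is below the total weight of its rivals. This is guaranteed when the number of producers $n$ satisfies $n-1>e^{1/\tau}$. They remark that the condition should hold in large games, but it is not among the hypotheses of the theorem. Their experiments favor the temperature $\tau=0.01$, at which the guarantee needs more than $10^{43}$ producers.

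Our goal is to determine how much of the single-feature structure remains without this condition.

**Summary of contributions**

- Section 2 recalls the model.
- Section 3 contains our main result. For $\tau<1$, every equilibrium has at most $160\,d^2\lceil\log_2(1/\tau)\rceil$ generalists in expectation. For small $\tau$, some games have an equilibrium with at least $d^2\ln(1/\tau)/36$.
- Section 4 gives an explicit threshold $N(\tau)\sim\tau^2e^{1/\tau-1}$. For $d\ge3$, the softmax statement of Acharya et al. holds for all user populations if and only if $n-1\ge N(\tau)$.
- Section 5 shows that generalists in a pure equilibrium have distinct supports, so there are at most $2^d-d-1$ of them at any temperature.

Our upper bounds need neither positivity nor spanning. Our lower bounds satisfy both.

### 1.1 Related work

**Engagement games** The closest work is Acharya et al. (2025), and we know of no later strengthening of their structural theorem. We take from them the model and the idea of comparing a content vector with a lottery that has the same mean. Yao et al. (2023) bound the price of anarchy of creator competition under top-$K$ recommendation. Immorlica et al. (2024) study the choice between quality and clickbait.

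**Exposure games** Hron et al. (2023) study softmax exposure games on the Euclidean sphere. Among other results, they show that two producers with non-negative embeddings must coincide in a pure equilibrium. Jagadeesan et al. (2023) characterize when several genres arise under hardmax serving with production costs. Their question is whether producers differ from one another, whereas ours is whether an individual producer mixes features.

**Contests** Softmax serving is the difference-form contest of Hirshleifer (1989). In the pure equilibria of that one-dimensional contest, at most one player is active (Ewerhart and Sun, 2024). Theorem 5.1 is a multi-dimensional counterpart. Our logarithmic lower bound is modeled on the symmetric equilibrium of the all-pay auction (Baye et al., 1996).

**Rescaling arguments** Our main proof repeatedly rescales coordinates and discards the mass that falls outside a region. The idea comes from outlier removal (Dunagan and Vempala, 2004). We use no result from that work.

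## 2 Our model

We use the softmax engagement game of Acharya et al., with $n\ge2$ producers and $d\ge2$ features.

**Producer model** Producer $i$ picks $s_i\in\mathcal S=\{s\in\mathbb R^d_{\ge0}:\|s\|_1\le1\}$. Write $\Delta=\{s\in\mathcal S:\|s\|_1=1\}$ and $\mathcal B=\{e_1,\dots,e_d\}$. The all-ones vector is $\mathbf 1$.

**User model** There are $K$ users $c_1,\dots,c_K\in\mathcal S$, with repetitions allowed. The *score* of content $s$ for user $k$ is $x_k(s)=c_k^\top s/\tau\in[0,1/\tau]$.

**Content-serving rule** User $k$ is shown producer $i$ with probability $p_{ki}=e^{x_k(s_i)}/\sum_je^{x_k(s_j)}$.

**Producer utilities** Producer $i$ earns $u_i=\sum_kp_{ki}\,c_k^\top s_i$. Equivalently,
$$u_i=\tau\sum_k\phi_{S_{ki}}\big(x_k(s_i)\big),\qquad \phi_S(x)=\frac{xe^x}{e^x+S},\qquad S_{ki}=\sum_{j\ne i}e^{x_k(s_j)}\ge n-1 .$$
With $p=e^x/(e^x+S)$, differentiation gives
$$\phi_S'(x)=p+xp(1-p),\qquad \phi_S''(x)=p(1-p)\big(2+x(1-2p)\big).\tag{1}$$
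So $\phi_S$ is strictly increasing on $[0,\infty)$, and it is strictly convex on $[0,h]$ whenever $S\ge e^h$.

## 3 Equilibrium Structure

We need only that no two features are duplicates.

**Assumption 3.1.** For all features $f\ne g$, some user $k$ has $c_k(f)\ne c_k(g)$.

If this fails for a pair of features, all mixtures of the two are interchangeable and the features can be merged. We call a population *regular* if it meets the assumptions of Acharya et al.: all entries $c_k(f)$ are positive and the $c_k$ span $\mathbb R^d$. Regular populations satisfy Assumption 3.1.

Under Assumption 3.1, some entry $c_k(f)$ is positive. Any $s\notin\Delta$ is then strictly dominated by $s+(1-\|s\|_1)e_f$. We therefore restrict attention to $\Delta$.

**Definition 3.2.** A *Nash equilibrium* (NE) is a profile of independent random strategies $s_i\sim D_i$ from which no producer can raise its expected utility by deviating alone. It is *pure* if every $D_i$ is a point mass, and *symmetric* if all $D_i$ are equal. The number of *generalists* is the random variable $G=|\{i:s_i\notin\mathcal B\}|$.

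**Theorem 3.3.**

(a) *Suppose Assumption 3.1 holds and $0<\tau<1$. For all $n$ and $K$, every NE satisfies*
$$\mathbb E[G]\le160\,d^2\lceil\log_2(1/\tau)\rceil .$$

(b) *There is an absolute constant $\tau_0>0$ with the following property. Let $d\ge2$, $\tau\le\min(\tau_0,d^{-3})$ and $n=\lceil1/\tau\rceil$. Then there is a regular population for which a symmetric NE exists and every symmetric NE satisfies*
$$\mathbb E[G]\ge\tfrac1{36}\,d^2\ln(1/\tau).$$

For $\tau\ge1/2$ there are no generalists (Theorem 4.1), so all temperatures are covered. By part (a), a market with order $d^2\log(1/\tau)/\varepsilon$ producers already has an expected fraction $1-\varepsilon$ of them on the basis.

The difficulty is that utilities are not convex, so an individual generalist can lose by switching to a lottery with the same mean. We find a smaller simplex such that the generalists inside it gain *in total* by rounding to its vertices. We prove (a) below and (b) in Appendix A.1.

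### 3.1 Proof of Theorem 3.3(a)

**Two substitutes for convexity** The first claim says that a crowd of rivals with similar scores restores convexity in expectation.

**Claim 3.4 (Crowding).** *Let $X_j$ be finitely many independent real random variables with $\sum_j\Pr(|X_j-a|\le1)\ge26$, and let $S=\sum_je^{X_j}$. Then $x\mapsto\mathbb E\,\phi_S(x)$ is strictly convex on $[a-1,a+1]\cap[0,\infty)$.*

*Proof.* Fix $x$ in this interval. Put $W_j=e^{X_j-x}$ and $W=\sum_jW_j$, so that $p=1/(1+W)$. By (1), it suffices to show $\mathbb E[p(1-p)(1-2p)]\ge0$. We have
$$p(1-p)(1-2p)=\frac{W(W-1)}{(1+W)^3}=\int_0^\infty t(1-t)e^{-t}\cdot We^{-tW}\,dt .$$
The factor $t(1-t)e^{-t}$ is non-negative on $[0,1]$, at least $1/12$ on $[1/4,3/4]$, and at least $-1/3$ on $[1,\infty)$. Writing $L(t)=\mathbb E e^{-tW}$, we get
$$\mathbb E[p(1-p)(1-2p)]\ge\frac{L(1/4)-L(3/4)}{12}-\frac{L(1)}3\ge\frac{L(1/4)-5L(3/4)}{12}.$$

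The function $e^{-w/4}-e^{-3w/4}$ is positive and unimodal for $w>0$. It exceeds $1/16$ at $w=e^{-2}$ and at $w=e^2$, and hence between them. If $|X_j-a|\le1$, then $W_j\in[e^{-2},e^2]$. Using independence and the bound $\ln(A/B)\ge A-B$ for $0<B\le A\le1$,
$$\ln\frac{L(1/4)}{L(3/4)}\ge\sum_j\mathbb E\big[e^{-W_j/4}-e^{-3W_j/4}\big]\ge\frac{26}{16}>\ln5 .\qquad\square$$

The second claim bounds the gain from a lottery whose scores are spread out.

**Claim 3.5 (Spread).** *Let $Y$ be a finitely supported random variable in $[0,h]$ with mean $x$. Suppose $Y$ takes each of two values $x^+,x^-\in[0,h]$ with probability at least $w\ge0$, where $x^+\ge h-1$ and $x^-\le x^+-1$. Then for every $S>0$,*
$$\mathbb E\,\phi_S(Y)-\phi_S(x)\ge\frac{wh}{160}\,\mathbb 1[S\le2e^h]-\phi_S(x)\,\mathbb 1[S<e^h].$$

*Proof.* Suppose $S<e^h$. Since $x^+\ge\max(1,h-1)\ge h/2$,
$$\mathbb E\,\phi_S(Y)\ge w\,\phi_S(x^+)\ge \frac{wx^+}{1+e}\ge \frac{wh}8,$$
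which is enough.

Now suppose $S\ge e^h$, so that $\phi_S$ is convex on $[0,h]$. If $S>2e^h$, the claim is Jensen's inequality. Otherwise, move mass $w$ from each of $x^+$ and $x^-$ to their midpoint. The mean is unchanged, so Jensen's inequality for the new distribution gives
$$\mathbb E\,\phi_S(Y)-\phi_S(x)\ge w\Big(\phi_S(x^+)+\phi_S(x^-)-2\phi_S\big(\tfrac{x^++x^-}2\big)\Big)=w\int_{x^-}^{x^+}\min(y-x^-,x^+-y)\,\phi_S''(y)\,dy .$$

Keep only the range $y\in[x^+-1,x^+-\frac12]$, over which the minimum integrates to at least $1/8$. This range lies in $[h-2,h-\frac12]$, so $p=e^y/(e^y+S)$ lies between $1/(1+2e^2)$ and $1/(1+e^{1/2})$. The polynomial $p(1-p)(1-2p)$ is concave on $[0,1/2]$ and exceeds $1/20$ at both of these points. By (1),
$$\phi_S''(y)\ge(2+y)\,p(1-p)(1-2p)\ge h/20 .$$
The integral is therefore at least $h/160$. $\square$

**Choosing the simplex** Fix an NE, and let $\mu$ be the measure $\sum_iD_i$ restricted to $\Delta\setminus\mathcal B$. Then $\mathbb E[G]=\sum_g\int s(g)\,d\mu$. With $\lambda=\lceil\log_2(1/\tau)\rceil\ge1$, part (a) follows once we show that every feature $g$ satisfies
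$$\int s(g)\,d\mu<160(d-1)\lambda+27.\tag{2}$$

Suppose (2) fails for some $g$. Given radii $r_f\in(0,1]$ for $f\ne g$, define
$$v_g=e_g,\qquad v_f=e_g+r_f(e_f-e_g),\qquad q_f(s)=\frac{s(f)}{r_f},\qquad q_g(s)=1-\sum_{f\ne g}q_f(s).$$
All the $v_f$ lie in $\Delta$, and $s=\sum_{f\in[d]}q_f(s)v_f$ for $s\in\Delta$. Let
$$R=\{s\in\Delta\setminus\mathcal B:q_g(s)>0\},\qquad\Psi=\int_Rq_g\,d\mu .$$
Halving $r_f$ replaces $q_g$ by $q_g-q_f$. It therefore lowers $\Psi$ by exactly $\int_R\min(q_f,q_g)\,d\mu$.

Start with all $r_f=1$, so that $\Psi=\int s(g)\,d\mu$. As long as some $f\ne g$ has both $r_f>\tau$ and $\int_R\min(q_f,q_g)\,d\mu\le160$, halve that $r_f$. Each radius is halved at most $\lambda$ times, so $\Psi$ drops by at most $160(d-1)\lambda$. When the process stops,
$$\mu(R)\ge\Psi\ge27,\qquad\text{and}\qquad\int_R\min(q_f,q_g)\,d\mu>160\ \text{ whenever }r_f>\tau.\tag{3}$$

**The deviation** Let producer $i$ draw $s_i\sim D_i$ and, if $s_i\in R$, play $v_f$ with probability $q_f(s_i)$ instead. Summed over $i$, the gains from these unilateral deviations equal $\tau\sum_k\Gamma_k$, where
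$$\Gamma_k=\sum_i\mathbb E\Big[\mathbb 1[s_i\in R]\Big(\sum_{f\in[d]}q_f(s_i)\,\phi_{S_{ki}}(x_k(v_f))-\phi_{S_{ki}}(x_k(s_i))\Big)\Big].$$
At equilibrium, $\sum_k\Gamma_k\le0$. We show that every $\Gamma_k$ is non-negative and that one is positive.

Fix a user and drop the index $k$. Put $a=x(e_g)$ and $h=\max_{f\in[d]}x(v_f)$. Note that $S_i$ is independent of $s_i$.

*Case 1: $|x(v_f)-a|\le1$ for all $f$.* Every point of $R$ then has score within $1$ of $a$. By (3), $\sum_{j\ne i}\Pr(s_j\in R)\ge26$ for every $i$. Claim 3.4 and Jensen's inequality give $\Gamma\ge0$. The inequality is strict if some $f$ has $c(f)\ne c(g)$ and $\mu(R\cap\{q_f>0\})>0$.

*Case 2: $|x(v_f)-a|>1$ for some $f$.* If $h>a+1$, choose $f$ with $x(v_f)=h$ and set $(x^+,x^-)=(h,a)$. Otherwise choose $f$ with $x(v_f)<a-1$ and set $(x^+,x^-)=(a,x(v_f))$. Either way, Claim 3.5 applies to each $s\in R$ with $w(s)=\min(q_f(s),q_g(s))$. Also $1<|x(v_f)-a|\le r_f/\tau$, so (3) gives $\int_Rw\,d\mu>160$.

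Let $Z=\sum_je^{x(s_j)}$ and $\pi=\Pr(Z\le2e^h)$. We sum the two terms of Claim 3.5 separately. For the first, independence and $S_i\le Z$ give
$$\sum_i\mathbb E\big[\mathbb 1[s_i\in R]\,w(s_i)\,\mathbb 1[S_i\le2e^h]\big]\ge\pi\int_Rw\,d\mu .$$
For the second, if $s_i\in R$ and $S_i<e^h$, then $Z<2e^h$ and $\phi_{S_i}(x(s_i))\le hp_i$. The serving probabilities $p_i$ sum to one, so
$$\sum_i\mathbb E\big[\mathbb 1[s_i\in R]\,\phi_{S_i}(x(s_i))\,\mathbb 1[S_i<e^h]\big]\le h\pi .$$
Hence $\Gamma\ge h\pi\big(\frac1{160}\int_Rw\,d\mu-1\big)$, which is positive if $\pi>0$.

If $\pi=0$, then almost surely $s_i\in R$ implies $S_i>e^h$, so that $\phi_{S_i}$ is strictly convex on $[0,h]$. Since $\int_Rw\,d\mu>0$, Jensen's inequality again gives $\Gamma>0$.

**Conclusion of the proof** We have $\mu(R)>0$ and $e_g\notin R$, so some $f\ne g$ has $\mu(R\cap\{q_f>0\})>0$. By Assumption 3.1, some user has $c_k(f)\ne c_k(g)$. That user has $\Gamma_k>0$ in either case. Thus $\sum_k\Gamma_k>0$, a contradiction. This proves (2). $\square$

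## 4 Equilibria without Generalists

We now determine when generalists disappear entirely. For $0\le a<b$, define
$$\rho(a,b)=\frac{a\,(1-e^{a-b})}{b\,(b-a)}\in[0,1),\qquad\nu(a,b)=\frac{\rho(a,b)\,e^b-e^a}{1-\rho(a,b)},$$
and let
$$N(\tau)=\sup\{\nu(a,b):0\le a<b,\ a+b\le1/\tau\}.$$

**Theorem 4.1.**

(a) *Suppose Assumption 3.1 holds and $n-1\ge N(\tau)$. Then every $s\notin\mathcal B$ is strictly dominated by a lottery over $\mathcal B$. In particular, every NE is supported on $\mathcal B$.*

(b) *If $d\ge3$ and $n-1<N(\tau)$, then some regular population has a pure NE with a generalist.*

(c) *$N(\tau)\le0$ for $\tau\ge1/2$, and $N(\tau)=(1+o(1))\,\tau^2e^{1/\tau-1}$ as $\tau\to0$.*

**Interpretation of the threshold** Part (a) lowers the requirement $e^{1/\tau}$ by a factor asymptotic to $e/\tau^2$, and part (b) shows that it cannot be lowered further. For example, $N(0.1)\ge\nu(1.5,8.5)>122$. So at $\tau=0.1$, the softmax statement of Acharya et al. has a counterexample for every $n$ from $2$ to $123$. Their best-response heuristic checks only deviations within $\mathcal B$. By part (a), this check certifies an equilibrium whenever $n-1\ge N(\tau)$.

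### 4.1 Proof of Theorem 4.1

Let $\chi$ be the *chord* of $\phi_S$ on $[a,b]$, that is, the affine function agreeing with $\phi_S$ at $a$ and $b$.

**Claim 4.2 (Chords).** *Let $S>0$ and $0\le a<b$. If $S\ge\nu(a,b)$, then $\phi_S<\chi$ on $(a,b)$. If $S<\nu(a,b)$, then $\phi_S>\chi$ somewhere in $(a,b)$.*

*Proof.* Let $\psi=\phi_S-\chi$ and $p_x=e^x/(e^x+S)$. By (1),
$$(b-a)\psi'(b)=b(b-a)p_b(1-p_b)-a(p_b-p_a)=\frac{S\,b(b-a)e^b}{(e^a+S)(e^b+S)}\left(\frac{e^a+S}{e^b+S}-\rho(a,b)\right).$$
So $\psi'(b)$ has the sign of $S-\nu(a,b)$. If it is negative, then $\psi>0$ just to the left of $b$.

Suppose $\psi'(b)\ge0$. The factor $2+x(1-2p_x)$ is positive while $p_x\le1/2$ and strictly decreasing afterwards. Hence there is $z\in[a,b]$ such that $\psi$ is strictly convex on $[a,z]$ and strictly concave on $[z,b]$. On $[z,b)$ we have $\psi'>0$, and so $\psi<0$. Finally, $\psi(a)=0$ and $\psi(z)\le0$ give $\psi<0$ on $(a,z)$. $\square$

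*Proof of (a).* Let $s\in\Delta\setminus\mathcal B$, and consider playing $e_f$ with probability $s(f)$. For user $k$, the resulting score has mean $x_k(s)$. Its distribution is a mixture of the point mass at the mean and of two-point distributions with that mean. To see this, repeatedly pair an atom below the mean with an atom above it.

The two atoms $a<b$ of such a pair come from different features, so $a+b\le\|c_k\|_1/\tau\le1/\tau$. Whatever the rivals play, $S_{ki}\ge n-1\ge\nu(a,b)$. By Claim 4.2, the lottery earns at least as much as $s$ from user $k$. It earns strictly more if $c_k$ is not constant on the support of $s$, and Assumption 3.1 supplies such a user. $\square$

Part (b) is proved in Appendix A.2.

*Proof of (c).* By (1), every $\phi_S$ is convex on $[0,2]$. Claim 4.2 then gives $N(\tau)\le0$ for $\tau\ge1/2$.

Let $\beta=1/\tau\to\infty$. The choice $(a,b)=(1,\beta-1)$ gives $\nu\sim e^{\beta-1}/\beta^2$. For the upper bound, note that $\nu(a,b)\le e^b$, because $\phi_{e^b}$ is convex on $[0,b]$. Pairs with $b\le\beta-3\ln\beta$ thus contribute at most $e^\beta/\beta^3$. All other pairs have $a<3\ln\beta$. Uniformly over them, $\rho\le(1+o(1))a/\beta^2=o(1)$, and so
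$$\nu\le(1+o(1))\,\frac{ae^{\beta-a}}{\beta^2}\le(1+o(1))\,\frac{e^{\beta-1}}{\beta^2}.\qquad\square$$

## 5 Equilibria in Pure Strategies

For fixed $d$, Theorem 3.3(b) gives unboundedly many generalists as $\tau\to0$. The next result shows that this requires randomization.

**Theorem 5.1.** *Suppose Assumption 3.1 holds. For all $\tau>0$, $n$ and $K$, no two generalists in a pure NE have the same support. In particular, $G\le2^d-d-1$.*

*Proof.* Suppose producers $i\ne j$ have the same support $A$, with $|A|\ge2$. Write $x_{ki}=x_k(s_i)$ and $m_{ki}=p_{ki}+x_{ki}p_{ki}(1-p_{ki})$, and likewise for $j$. Each of the two producers can move slightly in both directions along $s_i-s_j$. By (1), their first-order conditions are $\sum_k(x_{ki}-x_{kj})m_{ki}=0$ and $\sum_k(x_{ki}-x_{kj})m_{kj}=0$. Subtracting,
$$\sum_k(x_{ki}-x_{kj})(m_{ki}-m_{kj})=0.\tag{4}$$

If $x_{ki}>x_{kj}$, then $p_{ki}>p_{kj}$ and
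$$p_{ki}(1-p_{ki})-p_{kj}(1-p_{kj})=(p_{ki}-p_{kj})(1-p_{ki}-p_{kj})\ge0,$$
so $m_{ki}>m_{kj}$. The same holds with $i$ and $j$ exchanged. Thus (4) forces $x_{ki}=x_{kj}$ for all $k$.

It follows that $p_{ki}\le1/2$, and hence $\phi''_{S_{ki}}(x_{ki})>0$, for all $k$. Take $f\ne g$ in $A$. By Assumption 3.1, $u_i$ has a strictly positive second derivative along $e_f-e_g$. Both signs of this direction are feasible, so $s_i$ is not a best response.

The bound on $G$ counts the subsets of $[d]$ with at least two elements. $\square$

## 6 Conclusion

Under softmax serving, guaranteeing that every producer targets a single feature takes exponentially many producers in $1/\tau$, and Theorem 4.1 gives the exact number. In a market of any size, the expected number of exceptions is $O(d^2\log(2+1/\tau))$, and this order is attained at low temperatures.

**Limitations** We have not optimized constants, and Theorem 3.3(a) is uninformative in markets as small as those simulated by Acharya et al. The matching lower bound is proved only for $\tau\le\min(\tau_0,d^{-3})$. We do not determine the exact threshold for $d=2$, or whether the bound in Theorem 5.1 is attained. Our examples are constructed populations and do not show that generalists arise on real datasets. The linear-proportional half of the theorem of Acharya et al. is unaffected by our counterexamples.

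## References

- K. Acharya, V. Vangala, J. Wang, J. Ziani. Producers equilibria and dynamics in engagement-driven recommender systems. *TMLR*, 2025. arXiv:2401.16641.
- M. Baye, D. Kovenock, C. de Vries. The all-pay auction with complete information. *Economic Theory* 8:291–305, 1996.
- J. Becker, D. Damianov. On the existence of symmetric mixed strategy equilibria. *Economics Letters* 90:84–87, 2006.
- J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences* 68, 2004.
- C. Ewerhart, G.-Z. Sun. The $n$-player Hirshleifer contest. *Games and Economic Behavior* 143:300–320, 2024.
- J. Hirshleifer. Conflict and rent-seeking success functions: ratio vs. difference models of relative success. *Public Choice* 63, 1989.
- J. Hron, K. Krauth, M. Jordan, N. Kilbertus, S. Dean. Modeling content creator incentives on algorithm-curated platforms. *ICLR*, 2023. arXiv:2206.13102.
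- N. Immorlica, M. Jagadeesan, B. Lucier. Clickbait vs. quality: how engagement-based optimization shapes the content landscape in online platforms. arXiv:2401.09804, 2024.
- M. Jagadeesan, N. Garg, J. Steinhardt. Supply-side equilibria in recommender systems. *NeurIPS*, 2023. arXiv:2206.13489.
- F. Yao, C. Li, D. Nekipelov, H. Wang, H. Xu. How bad is top-$K$ recommendation under competing content creators? *ICML*, 2023.

## A Omitted Proofs

### A.1 Proof of Theorem 3.3(b)

We build about $d^2/4$ separate contests, each of which attracts order $\ln(1/\tau)$ generalists. Throughout, $\tau_0$ is a sufficiently small absolute constant. In particular, $n\ge6$.

**The population** Split $[d]$ into sets $H$ and $F$ of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. Put $m=|H||F|$, so that $2d^2/9\le m\le d^2/4$, and let $y(s)=\sum_{f\in F}s(f)$. For each $(g,f)\in H\times F$, include one *niche* user
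$$c_{gf}=\tfrac16(e_g+2e_f)+\tfrac1{2d}\mathbf 1 .$$
Also include $M$ copies of the *mainstream* user
$$c_0=\frac{1-\tau|H|}d\,\mathbf 1+\tau\sum_{g\in H}e_g .$$
Its score on $\Delta$ is $a-y(s)$, where $a=1+(1-\tau|H|)/(d\tau)$. Here $a\ge2$ and $\tau a\le1$. Take $M=\lceil10mn/(\tau a)\rceil$.

All users are strictly positive and have norm one. Differences of niche users span the vectors that sum to zero on both $H$ and $F$, a subspace of codimension two. The mass on $H$ is below $|H|/d$ for $c_{gf}$ and above $|H|/d$ for $c_0$, so these two vectors are independent modulo that subspace. The population is therefore regular.

A symmetric game with a compact Hausdorff strategy space and continuous payoffs has a symmetric mixed NE (Becker and Damianov, 2006). Let $D$ be any symmetric NE of our game.

**Payoffs against $D$** Let $U_0(y)$ be the expected utility from mainstream users of a strategy with $y(s)=y$, and put $A=U_0(0)$. All mainstream scores lie in $[a-1,a]$. The serving probability $p$ is therefore at most $e/n\le1/2$, and it is at least $1/n$ when $y=0$. By (1), $(\ln\phi_S)'=1/x+1-p\in[1/2,2]$ on this range. Consequently,
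$$10m\le A\le28m,\qquad Ae^{-2y}\le U_0(y)\le Ae^{-y/2}.\tag{5}$$

The niche users give total utility at most $m$ to all producers combined. By symmetry, each producer's equilibrium utility is at most $A+m/n$. A strategy with $y\ge1/4$ earns at most $Ae^{-1/8}+m<A$, while $e_g$ earns at least $A$ for $g\in H$. So $y<1/4$ almost surely.

**Disjoint contests** Let
$$E_{gf}=\{s\in\Delta:\ y(s)<1/4,\ s(g)+2s(f)>1\}.$$
On $E_{gf}$ we have $s(g)>1/2$. We also have $s(f)>y(s)/2$, because $s(g)\le1-y(s)$. These inequalities determine $g$ and $f$ and make both coordinates positive. The sets $E_{gf}$ are thus pairwise disjoint and do not meet $\mathcal B$.

**Each contest attracts many producers** Fix $(g,f)$, and let $\pi=D(E_{gf})$ and $\eta=6\tau\ln n\le1$. Consider the deviation $(1-\eta)e_g+\eta e_f$.

With probability $(1-\pi)^{n-1}$, no rival lies in $E_{gf}$. In that event, the deviator's score for $c_{gf}$ exceeds every rival's by at least $\eta/(6\tau)=\ln n$. It is then served to this user with probability at least $1/2$, and the engagement is at least $1/6$. The equilibrium condition and (5) give
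$$A(1-2\eta)+\tfrac1{12}(1-\pi)^{n-1}\le A+\frac mn .$$
Using $A\le28m$, $m\le d^2/4$, $1/n\le\tau$ and $d^2\le\tau^{-2/3}$, we obtain
$$(1-\pi)^{n-1}\le12m\Big(56\eta+\frac1n\Big)\le3\tau^{1/3}(336\ln n+1)\le\tau^{1/4}.$$

Put $t=\ln(1/\tau)/(4(n-1))\le1$. Then $\pi\ge1-e^{-t}\ge t/2$, so $n\pi\ge\frac18\ln(1/\tau)$. Summing over the $m$ disjoint sets gives
$$\mathbb E[G]\ge\frac m8\ln(1/\tau)\ge\frac{d^2}{36}\ln(1/\tau).\qquad\square$$

### A.2 Proof of Theorem 4.1(b)

We design a niche that is profitable for one generalist and unprofitable for a second entrant.

**Target payoffs** Since $\nu$ is continuous and $\nu(0,b)=-1$, there are $0<a<b$ with $a+b<1/\tau$ and $n-1<\nu(a,b)$. Let $\chi$ be the chord of $\phi_{n-1}$ on $[a,b]$. By Claim 4.2, $\delta=\max_{[a,b]}(\phi_{n-1}-\chi)$ is positive. Put $S^*=n-2+e^{a/2}>n-1$, and choose $\varepsilon>0$ with
$$\varepsilon<\min(1,\delta),\qquad2\varepsilon\le\min_{[a,b]}(\phi_{n-1}-\phi_{S^*}).$$
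Define $\ell\in\mathbb R^d$ by
$$\ell(1)=0,\quad\ell(2)=\varepsilon-\delta-\chi(a),\quad\ell(3)=\varepsilon-\delta-\chi(b),\quad\ell(f)=-1\ \text{ for }f\ge4 .$$
For $s\in\Delta$, set $\xi(s)=a\,s(2)+b\,s(3)$ and $V_S(s)=\phi_S(\xi(s))+\ell^\top s$.

Write $\theta=s(2)+s(3)$ and $\xi(s)=\theta z$ with $z\in[a,b]$. Since $\phi_S(x)/x$ is increasing, $\phi_S(\theta z)\le\theta\phi_S(z)$. Hence
$$V_S(s)\le\theta\big(\phi_S(z)-\chi(z)-\delta+\varepsilon\big)-\sum_{f\ge4}s(f),$$
with equality when $\theta=1$. This has two consequences.

1. We have $V_{n-1}(s)\le\varepsilon\theta$ and $\max_\Delta V_{n-1}=\varepsilon$, while $V_{n-1}\le0$ on $\mathcal B$.
2. For $S\ge S^*$, we have $V_S(e_1)=0$ and $V_S(s)\le-\varepsilon(1-s(1))=-\frac\varepsilon2\|s-e_1\|_1$.

**The population** Fix $C>\|\ell\|_\infty$. For a large integer $M$, take:

- one user $\tau(ae_2+be_3+\mathbf 1/M)$;
- $M$ copies of the user $(\tau n/M)(\ell+C\mathbf 1)$;
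- one user $(\tau/M)(\mathbf 1+e_f)$ for each $f\in[d]$.

For large $M$, all of these lie in $\mathcal S$. They are strictly positive and the last $d$ span $\mathbb R^d$, so the population is regular.

Let $S_i=\sum_{j\ne i}e^{\xi(s_j)}$. On $\Delta^n$, the first user contributes $\phi_{S_i}(\xi(s_i))+p/M$ to $u_i/\tau$, where $p=e^{\xi(s_i)}/(e^{\xi(s_i)}+S_i)$. The second group contributes $n(\ell^\top s_i+C)\,p'$, where the serving probability $p'$ equals $1/n+O(1/M)$ and has gradient $O(1/M)$. The contribution of the last group has gradient $O(1/M)$. Therefore
$$u_i/\tau=C+V_{S_i}(s_i)+\mathrm{err}_i,$$
where $\mathrm{err}_i$ is Lipschitz in $s_i$ for the $\ell_1$ norm, with constant $O(1/M)$ uniformly in the rivals' strategies. Choose $M$ so that this constant is below $\varepsilon/4$.

**The equilibrium** Let producers $2,\dots,n$ play $e_1$, and let $s^*\in\Delta$ be a best response of producer $1$. This producer faces $S_1=n-1$. Since $\Delta$ has diameter $2$, consequence 1 gives $V_{n-1}(s^*)>\varepsilon/2$. Hence $s^*\notin\mathcal B$ and $s^*(2)+s^*(3)>1/2$, so $\xi(s^*)>a/2$.

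Every other producer $i$ then faces $S_i=n-2+e^{\xi(s^*)}\ge S^*$. By consequence 2, moving from $e_1$ to $s$ changes $u_i/\tau$ by at most $-\frac\varepsilon4\|s-e_1\|_1$. Thus $(s^*,e_1,\dots,e_1)$ is a pure NE in which producer $1$ is a generalist. $\square$
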